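# Undecidability of Zero-Cost Switching for Planar Hybrid Autonomous Systems with State Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many state variables are needed before the choice of switching instants along a prespecified sequence of subsystems becomes algorithmically unsolvable. Throughout, the subsystems are linear, the state jumps are affine, the data are rational and the final time is free. We show that two variables suffice. There is one planar system, with one sequence of subsystems and convex quadratic jump costs, for which it is undecidable whether a given target can be reached at a cost of exactly zero. For scalar systems the same question is decidable. In dimension three, the optimal cost cannot even be approximated. Without jump costs, exact reachability is undecidable in dimension five, and reachability within a tolerance is undecidable in dimension six. The proofs rest on a simulation of Diophantine equations by programs that have a single real register and no loops.

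## 1 Introduction

A hybrid autonomous system with state jumps follows one differential equation at a time and resets its state whenever it passes to the next. If the sequence of subsystems is prespecified, the only decisions left are the switching instants. Xu and Antsaklis [15] differentiate the cost with respect to these instants and minimize it locally; related methods are developed in [3, 12]. They also leave the final time free in order to test reachability, and they point out that the test may miss a reachable target. Both of their examples are planar.

It is natural to hope that systems this small admit a complete test. Undecidability is familiar for hybrid systems with few variables [1, 4], and it has recently been proved for products of $2\times2$ integer matrices [10]. Those results, however, concern discrete sequences of unbounded length. Along a prespecified sequence there are no loops, and each duration is used once.

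In this paper, we show that no complete test exists for planar systems with jump costs. For rational data and a free final time, the results are as follows.

| Dimension | Jump costs | Question | Status |
|---|---|---|---|
| 1 | yes | Is cost zero attained? | decidable (Proposition 4.1) |
| 2 | yes | Is cost zero attained? | undecidable (Theorem 4.1) |
| 3 | yes | Is the optimal cost $0$, or at least $1$? | undecidable (Theorem 4.2) |
| 5 | no | Is the target reachable? | undecidable (Theorem 5.1) |
| 6 | no | Is the optimal cost $0$, or at least $1$? | undecidable (Theorem 5.2) |

In each undecidable case the sequence of subsystems is fixed, though very long, and the input is one integer.

The closest earlier work known to us is that of Ouaknine, Pouly, Sousa-Pinto and Worrell [8], who prove that the equation $\prod_i e^{A_it_i}=C$ is undecidable. The dimension produced by their reduction grows with the Diophantine equation being encoded. For a single flow, reaching a hyperplane is studied in [2], and hybrid systems with o-minimal flows are treated in [6]. Richardson [11] encodes many integer unknowns in one real variable, and Laczkovich [5] removes the constant $\pi$ from such results. Their expressions use that variable many times. A planar trajectory that has just been pinned to a line retains only one number, so it cannot keep a copy of a value while computing with it. Overcoming this restriction is the main work of the paper.

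We borrow several standard devices: Kronecker substitution, Liouville's inequality, Putnam's description of an enumerable set by the positive values of a polynomial [9], and lifting to a parabola.

Section 2 states the problem and introduces one-register programs. Section 3 shows that they describe every recursively enumerable set. Sections 4 and 5 apply this to quadratic problems and to reachability. Section 6 contains examples, and Section 7 lists what remains open. The longer proofs are collected in Appendix A.

## 2 Problem Formulation

Let $0=t_0\le t_1\le\dots\le t_{K+1}=t_f$, and write $\tau_k=t_k-t_{k-1}$. The state $x\in\mathbb R^n$ starts at $x_0$ and obeys

$$\dot x=A_kx\ \text{ on }[t_{k-1},t_k),\qquad x(t_k^+)=\Theta_kx(t_k^-)+\Gamma_k\quad(k\le K).\tag{2.1}$$

If instants coincide, the jumps are applied in order. The matrices $\Theta_k$ may be singular. The cost is

$$J=\psi\big(x(t_f)\big)+\tfrac12\sum_{k=1}^K\ell_k\big(x(t_k^-)\big)^2,\tag{2.2}$$

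where each $\ell_k$ is affine. Unless stated otherwise, $\psi(x)=\frac12\|x-x_f\|^2$. All data are rational.

**Problem 2.1 (Zero-Cost Problem)** *Do there exist $\tau_1,\dots,\tau_{K+1}\ge0$ with $J=0$?* □

This is the general quadratic problem of [15, Section 4], with no running cost and with the final time left free as in [15, Section 5]. When all $\ell_k$ vanish, it is the reachability problem of that paper for a prespecified sequence.

### 2.1 One-Register Programs

Let $\mathbb N=\{0,1,2,\dots\}$. A *program* is a finite list of instructions that act on a real register $r$.

- (A) $r\mapsto\alpha r+\alpha'$, with $\alpha,\alpha'\in\mathbb Q$ and $\alpha\ne0$.
- (E$_\pm$) $r\mapsto e^r$, allowed if $\pm r>0$.
- (L$_\pm$) $r\mapsto\ln r$, allowed if $r>0$ and $\pm\ln r>0$.
- (S) $r\mapsto(-1)^ke^{k\pi/2}r$, with any $k\in\mathbb N$.

A *run* executes the whole list, and its last value is an *output*. A *free run* ignores the sign conditions and requires only that arguments of $\ln$ be positive.

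**Lemma 2.1** *Every program can be replaced by one with the same outputs in which every free run is a run.*

*Proof:* Using (A), (E$_-$) and (L$_-$), compute $\ln(1-e^{-r})$ and then undo these steps. For $r>0$ all sign conditions hold and $r$ is restored. For $r\le0$ there is not even a free run. Insert this test, applied to $\pm r$, before each original (E$_\pm$) and after each original (L$_\pm$). □

The following operations are programs.

- *Tests* $r>c$ and $r<c$, for rational $c$. Subtract $c$, apply (E$_\pm$) and (L$_\pm$), and add $c$.
- *Powers* $r^\alpha$, for rational $\alpha\ne0$, on $(1,\infty)$ or on $(0,1)$.
- *Up*, which sends $r>0$ to $r+\pi k$ for any $k\in\mathbb N$. It is (E$_+$), (S), (L$_+$).
- *Down*, which sends $r$ to any positive $r-\pi k$ with $k\in\mathbb N$. It is (E$_-$), (S), (L$_-$), placed between two negations.
- *Reduction into $(c,c')$*, for rational $c,c'$ with $c'-c<\pi$. It sends $r>c$ to the point of $r+\pi\mathbb Z$ in that interval, and fails if there is none.
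- *Translation by $\pm\pi$ near a given point*. Use Up or Down, conjugated by a rational translation, and select the branch by two tests.

## 3 Arithmetic with One Register

We shall store several integers as the digits of one large real number. The difficulty is to certify that a guessed number has the required digits without destroying it.

### 3.1 Approximation of Functions

Consider germs at $+\infty$ of the form $r^\alpha u(r^{-1/q})$. Here $\alpha$ is a positive rational, $q$ is a positive integer, and $u$ is analytic at $0$ with $u(0)>0$. These germs form a group under composition.

**Definition 3.1** *Let $\mathcal P$ be the subgroup of those germs $f$ for which $f$ and $f^{-1}$ are computed by programs, with a unique output for each large input. A germ $f$ is* approximable *if, for every $N$, some element of $\mathcal P$ equals $f(r)(1+O(r^{-N}))$.* □

Composition and inversion change the order of a relative error only by a constant factor. Hence the approximable germs also form a group.

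**Lemma 3.1** *The germ $\pi r$ is approximable. So is every $\phi\in\mathbb Q[r,r^{-1}]$ that tends to $+\infty$.*

*Proof:* See Appendix A. □

### 3.2 A Single Filter

The next lemma tests whether the register lies in one of infinitely many narrow windows, and keeps its value if it does.

**Lemma 3.2** *Let $\lambda<\mu$ be approximable, and let $C,N>0$. There is a program with the following properties. Suppose that the input $r$ is sufficiently large and is at distance at least $r^{-C}$ from $\lambda(k)$ and $\mu(k)$ for all large integers $k$.*

*(a) If $r$ lies in a window $(\lambda(k),\mu(k))$, then some output is $r+O(r^{-N})$.*

*(b) For every output $r'$, either $r$ lies in a window and $r'=r+O(r^{-N})$, or $r'=\lambda(k)+O(\lambda(k)^{-N})$ for some integer $k$.*

*Proof:* See Appendix A. □

We call this program a *filter*, and the second alternative in (b) a *restart*. Restarts are unwanted outputs. The construction below is arranged so that they are recognized at the end.

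### 3.3 Two or More Filters

Fix a recursively enumerable set $\mathcal W\subseteq\mathbb N$. By the Davis–Putnam–Robinson–Matiyasevich theorem [7], there is an integer polynomial $D_0$ such that an integer $v_1$ belongs to $\mathcal W$ if and only if $D_0(v_1,v_3,\dots,v_m)=0$ for some integers $v_3,\dots,v_m$. Put

$$F(v,w)=v_2-(1+v_2^2)\Big[D_0(v_1,v_3,\dots,v_m)^2+\big((2v_1+3)v_2-w\big)^2\Big].$$

At integer points, $F$ is negative unless the bracket vanishes. Therefore

$$F(v,w)\ge1\ \Longrightarrow\ v_1\in\mathcal W\ \text{ and }\ w/F(v,w)=2v_1+3.\tag{3.1}$$

Let $g$ be the total degree of $F$. Set $b=5g+15$, $B=g+2$, and

$$d_0=1,\qquad d_i=b\,(B^{m+2}+B^i)\quad(1\le i\le m+1).$$

Note that $d_{i+1}-d_i\ge b$ and $2d_1-d_{m+1}\ge b$. Let $\Delta=d_1\cdots d_m$, $c_0=1$, and $c_i=\Delta/d_i$ for $1\le i\le m$. Choose distinct primes $p_0,\dots,p_m>2\Delta$, and define

$$\phi_i^\pm(r)=c_ir^{d_i}\pm p_i^{-1}r^{-\delta_i},\qquad\delta_i=d_{i+1}-d_i-2\qquad(0\le i\le m).$$

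Finally, let $Z_0=\kappa\mathbb Z$ and $Z_i=\mathbb Z$ for $i\ge1$. The positive integer $\kappa$ is chosen in Lemma 3.5.

**Definition 3.2** *A large real number $\rho$ has* type $l$ *if $\phi_l^+(\rho)\in Z_l$. It* passes test $i$ *if the interval $(\phi_i^-(\rho),\phi_i^+(\rho))$ meets $Z_i$.* □

Test $i$ is the window condition of a filter with $\lambda=(\phi_i^+)^{-1}$ and $\mu=(\phi_i^-)^{-1}$. For $i=0$, the arguments of $\lambda$ and $\mu$ are multiplied by $\kappa$. A restart of this filter is close to a number of type $i$.

**Lemma 3.3** *There is a constant $C$ such that, if $\rho$ is large and has type $l>i$, then $\rho$ is at distance at least $\rho^{-C}$ from the endpoints of the windows of test $i$.*

**Lemma 3.4** *Let $\rho$ be large, have type $l$, and pass tests $0,\dots,l-1$. Then $\rho=w(1+u)$, where $w\in\kappa\mathbb Z$ and $u$ is the solution near $0$ of*

$$c_l(1+u)^{d_l}+p_l^{-1}\eta\,(1+u)^{-\delta_l}=c_l+\xi,\qquad\xi=\sum_{i=1}^lv_iw^{-d_i},\quad\eta=w^{2-d_{l+1}},\tag{3.2}$$

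*for some integers $v_i$ with $|v_i|\le w^2$. Conversely, if $l=m$, $w\in\kappa\mathbb Z$ is large and the integers $v_i$ satisfy $|v_i|\le w$, then (3.2) defines a number $\rho$ of type $m$ that passes tests $0,\dots,m-1$.*

The term $\eta$ records the type. The next lemma uses it to evaluate $F$ on numbers of type $m$ and to ignore all restarts.

**Lemma 3.5** *There are $P\in\mathbb Q[r,r^{-1}]$ with $|P|\to\infty$ and a multiple $\kappa$ of $2(b-5)$ with the following property. For every large $\rho$ given by (3.2), with $w\in\kappa\mathbb Z$ and integers $|v_i|\le w^2$,*

$$P(\rho)\in\mathbb Z+w^{-1}-G\,w^{3-b}+O(w^{3g+5-2b}),\tag{3.3}$$

*where $G=F(v,w)$ if $l=m$, and $G=0$ if $l<m$.*

*Proofs:* See Appendix A. □

### 3.4 Computation of the Output

We now assemble the program. First choose an order of accuracy $N$, large in terms of $C$, $b$ and $\deg P$. Next choose the approximating germs and the filters. Finally choose a large integer $R$. Each of Steps (1)–(3), and each filter, is followed by the test $r>R$, so that the asymptotic estimates apply to every run. The register starts at $1$.

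**Step (1).** Apply Up and subtract $1$, obtaining $\pi k$. Test that this exceeds $R$, and apply an approximation of $s\mapsto(\phi_m^+)^{-1}(s/\pi)$. The register is now $\rho+O(\rho^{-N})$ for a number $\rho$ of type $m$. Every sufficiently large such $\rho$ occurs.

**Step (2).** Apply the filters for tests $m-1,m-2,\dots,0$, in this order. We claim that after the filter for test $i$ the register is $\rho+O(\rho^{-N})$, where $\rho$ has some type $l\ge i$ and passes tests $i,\dots,l-1$.

Indeed, before this filter the type exceeds $i$. By Lemma 3.3, the register satisfies the hypothesis of Lemma 3.2 with $C+1$ in place of $C$, and it lies in a window exactly when $\rho$ does. The filter either keeps $\rho$, which then passes test $i$, or restarts with type $i$. This proves the claim. At the end of the step, Lemma 3.4 applies.

**Step (3).** Approximate $\pi P(r)$ and reduce it into $(0,1)$. If $P\to-\infty$, approximate $-\pi P(r)$ instead, reduce into $(-1,0)$ and negate. Take the reciprocal and multiply approximately by $\pi$. Since $G=O(w^{2g})$, formula (3.3) shows that the result is $w+Gw^{5-b}+O(w^{4g+9-2b})$. With $\beta=b-5$, this gives

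$$r=w+\big(G+O(w^{-3})\big)w^{-\beta}.\tag{3.4}$$

**Step (4).** Apply the filter with

$$\lambda(k)=w+\tfrac12w^{-\beta},\qquad\mu(k)=w+\tfrac12(w+1)w^{-\beta},\qquad w=\kappa k.$$

Its separation hypothesis holds with exponent $\beta+1$, because $G$ is an integer and $w$ is even. Afterwards (3.4) still holds. Either $G=F(v,w)\in[1,w/2]$, or a restart has occurred and $G=\frac12$, possibly with a new $w\in\kappa\mathbb Z$.

**Step (5).** Since $\beta$ divides $w$, we have $r^\beta/\beta\in\mathbb Z+G/w+O(w^{-4})$. Approximate $\pi r^\beta/\beta$ and reduce it into $(0,2)$. Divide by $R$, take the reciprocal, multiply approximately by $\pi$, and divide by $R$ again. The result is $w/G+O(1/R)$. Subtract $3$ and divide by $2$.

By (3.1), the output is within $O(1/R)$ of an element $v_1$ of $\mathcal W$, or of the half-integer $w-\frac32$.

Conversely, let $j\in\mathcal W$. Take $v_1=j$ and witnesses $v_3,\dots,v_m$. Let $v_2$ be a large multiple of $\kappa$, and put $w=(2j+3)v_2$. By Lemma 3.4 and Lemma 3.2(a), the corresponding $\rho$ survives Step (2). We have $G=v_2\le w/3$, so it also survives Step (4), and the output is $j+O(1/R)$. For $R$ large, we have proved the following.

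**Theorem 3.1** *For every recursively enumerable $\mathcal W\subseteq\mathbb N$ there is a program, started at $r=1$, such that*

*(a) every $j\in\mathcal W$ is within $\frac18$ of an output;*

*(b) every output is within $\frac18$ of $\mathcal W\cup(\mathbb Z+\frac12)$.* □

In particular, an output at distance less than $\frac38$ from $j\in\mathbb N$ implies $j\in\mathcal W$. From now on we fix such a program, in the form given by Lemma 2.1.

## 4 Quadratic Problems in Dimensions Two and Three

Let

$$A^{(1)}=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad A^{(2)}=\begin{bmatrix}1&-2\\2&1\end{bmatrix},\qquad A^{(3)}=\begin{bmatrix}0&0\\0&-1\end{bmatrix}.$$

We assign one subsystem to each nonaffine instruction, and add a final stage. In the table, $\tau$ is the duration and $t=\pm\tau$ carries the sign of the instruction.

| Stage | Subsystem | Start | State after time $\tau$ | $\ell$ | New register |
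|---|---|---|---|---|---|
| E$_\pm$ | $\pm A^{(1)}$ | $(-r,1)$ | $e^t(t-r,\,1)$ | $x_1$ | $x_2$ |
| L$_\pm$ | $\mp A^{(1)}$ | $(0,r)$ | $re^{-t}(-t,\,1)$ | $x_2-1$ | $-x_1$ |
| S | $A^{(2)}$ | $(r,0)$ | $re^\tau(\cos2\tau,\,\sin2\tau)$ | $x_2$ | $x_1$ |
| final | $A^{(3)}$ | $(r,1)$ | $(r,\,e^{-\tau})$ | $0$ | $x_1+\frac12x_2-\frac14$ |

The jump after a stage reads the new register, performs the intervening affine instructions, and writes the start of the next stage. This is a rational affine map. The initial state is the start of the first stage. The last jump writes $(r,0)$ and is followed by $A^{(3)}$, which leaves that state fixed.

**Theorem 4.1** *For every recursively enumerable $\mathcal W\subseteq\mathbb N$ there is a planar system (2.1)–(2.2), with a fixed sequence of subsystems from $\{\pm A^{(1)},A^{(2)},A^{(3)}\}$, such that for $x_f=(j,0)$, $j\in\mathbb N$, the value $J=0$ is attained if and only if $j\in\mathcal W$. Hence Problem 2.1 is undecidable for $n=2$.*

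*Proof:* In the first three rows, $\ell=0$ forces the new register to be a result of the corresponding instruction in a free run. Conversely, each allowed step is realized by some $\tau\ge0$. By Lemma 2.1, the trajectories with zero jump cost therefore produce exactly the outputs of the program. The final stage adds an arbitrary number in $(-\frac14,\frac14]$. Theorem 3.1 gives the equivalence. Now take $\mathcal W$ undecidable. □

**Remark 4.1** If $\mathcal W$ is undecidable, no computable function of $j\in\mathcal W$ bounds the final time needed to reach $(j,0)$ at zero cost. Otherwise, $j\notin\mathcal W$ would be equivalent to positivity of the minimum of $J$ on a known compact simplex. That can be verified numerically whenever it holds, so the complement of $\mathcal W$ would be enumerable. □

Neither the second state variable nor the spiral can be dispensed with.

**Proposition 4.1** *(a) Problem 2.1 is decidable for $n=1$. (b) Fix a planar system in which each $A_k$ has real or purely imaginary eigenvalues. Then the set of $j\in\mathbb N$ for which $J=0$ is attained with $x_f=(j,0)$ is finite or cofinite.*

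*Proof:* (a) Each factor $e^{A_k\tau_k}$ ranges over $[1,\infty)$, $(0,1]$ or $\{1\}$, and $J$ is a polynomial in these factors. The first-order theory of the real field is decidable [13].

(b) Each set $\{e^{A_k\tau}:\tau\ge0\}$ is definable in $(\mathbb R,+,\cdot,\exp)$; for nonzero imaginary eigenvalues it is an ellipse. Every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals [14]. □

Theorem 4.1 concerns exact attainment and does not exclude $\inf J=0$ when $j\notin\mathcal W$. One more variable creates a gap.

**Definition 4.1 (Approximate Run)** *Assign a duration $\tau\ge0$ to each nonaffine instruction, and put $t=\pm\tau$ as before. Execute the affine instructions exactly, and the others as follows.*

- *(E$_\pm$) returns $e^t$, with residual $t-r$.*
- *(L$_\pm$) returns $t$, with residual $re^{-t}-1$.*
- *(S) returns $re^\tau\cos2\tau$, with residual $re^\tau\sin2\tau$.*

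*Denote the successive durations by $\tau_k$ and the residuals by $\varrho_k$. Put $\varrho_k^*=e^{\tau_k}\varrho_k$ for an instruction (E$_+$), and $\varrho_k^*=\varrho_k$ otherwise.* □

**Lemma 4.1** *There is $\epsilon>0$, depending only on the program, such that if*

$$|\varrho_k^*|\le\epsilon\exp\Big(-\sum_{i>k}\tau_i\Big)\quad\text{for all }k,$$

*then the approximate run ends within $\frac1{16}$ of an output.*

*Proof:* See Appendix A. □

**Theorem 4.2** *For every recursively enumerable $\mathcal W\subseteq\mathbb N$ there are a system (2.1)–(2.2) with $n=3$ and linear jumps, and an integer $\Lambda$, with the following property. For $j\in\mathbb N$ and the terminal cost*

$$\psi(x)=\tfrac12\Lambda^2\big[(x_1-jx_3)^2+(x_3-1)^2\big],$$

*the value $J=0$ is attained if $j\in\mathcal W$, whereas $J\ge1$ for all durations if $j\notin\mathcal W$.*

*Proof:* Write $x=s\,(y_1,y_2,1)$, where $y$ plays the role of the planar state. Use the starts, functions $\ell$ and new registers of the table. Replace each planar matrix $A$ by $A\oplus0$, except that (E$_-$) uses $-H$ and (L$_\pm$) uses $\mp H$, where

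$$H=\begin{bmatrix}0&0&1\\0&1&0\\0&0&0\end{bmatrix}.$$

The resulting states $y$ are $(t-r,e^t)$ for (E$_-$) and $(-t,re^{-t})$ for (L$_\pm$). Thus every trajectory performs an approximate run, and $\ell=\varrho_k^*$ at the end of each of its stages.

Now subtract $I$ from every subsystem matrix. Prefix the sequence with the subsystem $\dot x=x$, started at $s=1$ and followed by the identity jump. These changes affect only $s$, and $s(t)=s(t_f)e^{t_f-t}$ after the first switching. The jumps preserve $s$ and are linear in $x$. Use the jump costs $\frac12(\Lambda s\ell)^2$, noting that $s\ell$ is also linear in $x$.

If $j\in\mathcal W$, take the durations of Theorem 4.1 and let the prefixed subsystem run for their sum. Then $s(t_f)=1$ and $J=0$.

Conversely, suppose that $J<1$ and that $\Lambda$ is large. Then $s(t_f)\ge\frac12$. Hence $|\varrho_k^*|\le3\Lambda^{-1}\exp(-\sum_{i>k}\tau_i)$ and $|y_1(t_f)-j|\le3/\Lambda$. By Lemma 4.1, some output is within $\frac14+\frac1{16}+3/\Lambda<\frac38$ of $j$. So $j\in\mathcal W$. □

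## 5 Reachability Problems

We next remove the jump costs, so that only the final state is observed. The register is stored as a pair $(r,z)$ whose *slack* $\sigma=z-r^2$ is nonnegative. Any nonzero residual makes the slack positive, and no later stage can return it to zero.

**Theorem 5.1** *For every recursively enumerable $\mathcal W\subseteq\mathbb N$ there is a system (2.1) with $n=5$, with a fixed sequence drawn from four subsystems and a fixed initial state, such that the point $(j,j^2,0,0,0)$, $j\in\mathbb N$, is reachable if and only if $j\in\mathcal W$.*

*Proof:* Let $A^{(4)}$ be the matrix of the system

$$\dot x_1=x_1,\quad\dot x_2=2x_2,\quad\dot x_3=0,\quad\dot x_4=x_3,\quad\dot x_5=2x_4.$$

Begin with $(r,z)=(1,1)$ and use the following stages.

*(E$_\pm$).* Run $\pm A^{(4)}$ from $(1,1,1,-r,z)$. The state becomes $(e^t,e^{2t},1,t-r,z-2tr+t^2)$. The new pair is $(x_1,x_2+x_5)$, and its slack is $\sigma+\varrho^2$.

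*(L$_\pm$).* Run $\mp A^{(4)}$ from $(r,z,1,0,0)$. The state becomes $(re^{-t},ze^{-2t},1,-t,t^2)$. The new pair is $(-x_4,\,x_5+x_2-2x_1+1)$, and its slack is $e^{-2t}\sigma+\varrho^2$.

*(S).* Run $A^{(2)}\oplus\operatorname{diag}(2,0,0)$ from $(r,0,z,0,0)$. The new pair is $(x_1,x_3)$, and its slack is $e^{2\tau}\sigma+\varrho^2$.

*(A).* The new pair is $(\alpha r+\alpha',\,\alpha^2z+2\alpha\alpha'r+\alpha'^2)$, and its slack is $\alpha^2\sigma$.

*Final stage.* Run $\operatorname{diag}(0,0,-1,-1,-2)$ from $(r,z,1,r,1)$. The new pair is $(x_1+\frac12x_3,\,x_2+x_4+\frac14x_5)$, with unchanged slack. Then subtract $\frac14$ from the register by an instruction (A).

All passages between stages are rational affine maps. The last jump writes $(r,z,0,0,0)$ and is followed by the subsystem of the final stage, which leaves this state fixed.

Every trajectory performs an approximate run. Its final slack is zero exactly when all residuals vanish, and in that case the approximate run is a free run. Conversely, every run arises in this way. The conclusion follows as in Theorem 4.1. □

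The test of [15] accepts a target when the optimal terminal cost falls below a tolerance. With one more variable, that question is undecidable too.

**Theorem 5.2** *For every recursively enumerable $\mathcal W\subseteq\mathbb N$ there is a system (2.1) with $n=6$ and linear jumps, in which only the last jump depends on $j\in\mathbb N$, and does so polynomially, with the following property. The origin is reachable if $j\in\mathcal W$, whereas $\frac12\|x(t_f)\|^2\ge1$ for all durations if $j\notin\mathcal W$.*

*Proof:* Write $x=s\,(y,1)$, where $y$ is the state in Theorem 5.1. Replace each matrix $A$ by $(A\oplus0)+4I$ and start from $s=1$, so that $s=e^{4t}$ and the jumps become linear. Let the last jump write

$$\big(\Lambda s\,(z-2jr+j^2),\,0,\dots,0\big),$$

and follow it by $\dot x=0$. Since $z-2jr+j^2=\sigma+(r-j)^2$, the origin is reachable when $j\in\mathcal W$.

The slack formulas give $\sigma\ge c\,e^{-2t_K}\sum_k\varrho_k^2$, with $c>0$ depending only on the program. Take $\Lambda$ large and suppose that $\frac12\|x(t_f)\|^2<1$. Then $|\varrho_k|\le\epsilon e^{-t_K}$ for all $k$, and $|r-j|<\frac1{16}$. By Lemma 4.1, some output is at distance less than $\frac38$ from $j$. So $j\in\mathcal W$. □

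## 6 Examples

The systems constructed above are too long to display. Two small examples show the mechanisms involved.

**Example 6.1** Start at $(-1,1)$ and use the sequence $A^{(1)},A^{(2)},-A^{(1)}$. Let the first jump be $x\mapsto(x_2,0)$, with cost $\frac12x_1^2$. Let the second be $x\mapsto(0,x_1)$, with cost $\frac12x_2^2$.

Zero jump cost forces $\tau_1=1$ and $\tau_2\in\frac\pi2\mathbb N$. The points of the line $x_2=1$ that are reachable at zero jump cost are exactly $(-1-\pi k,1)$, $k\in\mathbb N$. This is the operation Up. □

**Example 6.2** Let $\rho=w+v_1w^{-3}+v_2w^{-4}$, with fixed integers $v_1,v_2$ and a large integer $w$. Then

$$\rho^8=\big(w^8+8v_1w^4+8v_2w^3+28v_1^2\big)+56v_1v_2\,w^{-1}+O(w^{-2}).$$

One power followed by one reduction modulo $1$ therefore isolates the product $v_1v_2$, although the register was never copied. Lemma 3.5 does this for all monomials of $F$ at once. □

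## 7 Conclusion

In this paper, we showed that prespecifying the sequence of subsystems does not make switching problems decidable in small dimensions when the final time is free. For the zero-cost problem, the threshold is exactly two state variables. In dimension three the optimal cost cannot be approximated, and in dimension six no algorithm carries out the tolerance test for reachability correctly on all systems. The one-sided character of the test in [15] is thus unavoidable in general.

Our constructions use unbounded durations and singular jumps, and we have not tried to minimize the number of switchings. We do not know whether the optimal cost can be approximated in the plane, or whether reachability without jump costs is decidable in dimensions two, three and four.

## Appendix A: Proofs for Sections 3 and 4

**Proof of Lemma 3.1:** Let $\phi$ have leading term $cr^d$. Then $(\phi/c)^{1/d}=r(1+\sum_{k\ge1}\gamma_kr^{-k})$, with rational $\gamma_k$. For rational $\gamma$, the germ

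$$(r^k+k\gamma)^{1/k}=r(1+\gamma r^{-k}+\cdots)$$

belongs to $\mathcal P$ and has rational coefficients. Composing with it changes the $k$-th coefficient by $\gamma$ and leaves the earlier ones unchanged. Any finite number of the $\gamma_k$ can therefore be matched. Raising to the power $d$ and multiplying by $c$ proves the claim for $\phi$.

For $\pi r$, consider the following maps near $z=0$:

$$f_0(z)=\pi-\Big(z+\frac1{\pi+z}\Big)^{-1},\qquad f_\pm(z)=\sqrt{(\pi+z\pm1)^2-1\mp2\pi}-\pi.$$

Each is a composition of rational affine maps, translations by $\pm\pi$, and rational powers near positive points other than $1$. For $f_0$, put $r=\pi+z$ and observe that

$$z+\frac1r=\Big(r+\frac1r\Big)-\pi,\qquad r+\frac1r=\frac4{1-s^2}-2,\quad\text{where }s=1-\frac2{r+1}.$$

So these maps and their inverses are computed by programs near $0$.

All three maps fix $0$, with $f_0'(0)=\pi^2-1$ and $f_\pm'(0)=1\pm\pi^{-1}$. Hence $f=f_+\circ f_-\circ f_0^{-1}$ has $f'(0)=\pi^{-2}$. Its $N$-th iterate gives

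$$\big(f^{\circ N}(r^{-2N})\big)^{-1/(2N)}=\pi r\big(1+O(r^{-2N})\big),$$

and this germ belongs to $\mathcal P$. □

**Proof of Lemma 3.2:** Choose an integer $M\ge\max(C,N)+2$ so large that $\lambda(k)^M\ge k^3$ and $\mu(k)^M-\lambda(k)^M\ge k$ for large $k$. The hypothesis on $r$ gives

$$|r^M-\lambda(k)^M|\ge r,\qquad|r^M-\mu(k)^M|\ge r.\tag{A.1}$$

Take $q_\lambda\in\mathcal P$ with $q_\lambda(s)=\lambda(s/\pi)^M+O(1)$, and define

$$T_\lambda(s)=q_\lambda^{-1}\big(\ln(e^{q_\lambda(s)}+1)\big),\qquad h_\lambda(s)=T_\lambda(s)-s.$$

Define $q_\mu$, $T_\mu$ and $h_\mu$ in the same way. The maps $T_\lambda$, $T_\lambda^{-1}$ and $T_\mu$ are computed exactly by programs for large arguments. By the mean value theorem,

$$\ln h_\lambda(s)=-q_\lambda(s)+O(\ln s).\tag{A.2}$$

For large $a=\pi k$, it follows that $0<h_\lambda(s)\le e^{-a}$ when $s\ge a-2$, and that

$$\ln h_\lambda(s)=-\lambda(k)^M+O(\ln k)\qquad\text{if }|s-a|\le2e^{-a}.\tag{A.3}$$

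The same statements hold for $\mu$.

The filter has four parts. After each use of Up, a test requires the register to exceed a large fixed constant.

1. Compute $z=e^{-r^M}$. Apply Up to $1-z$ and subtract $1$. This gives $s_1=a-z$, with $a=\pi k$.
2. Apply $T_\lambda$ and reduce into $(0,1)$. This succeeds exactly when $x=h_\lambda(s_1)-z$ is positive, and it returns $x$.
3. Apply Up, obtaining $a'+x$ with $a'=\pi k'$. Then apply $T_\lambda^{-1}$. The result $s_2$ satisfies $s_2=a'+x-h_\lambda(s_2)$.
4. Apply $T_\mu$, reduce into $(-1,0)$ and negate. This succeeds exactly when
$$z'=h_\lambda(s_2)-h_\mu(s_2)-x$$
is positive. Output $r'=(-\ln z')^{1/M}$.

Suppose that part 2 succeeds. Then $z<e^{-a}$, so (A.3) applies at $s_1$ and gives $r^M>\lambda(k)^M-O(\ln k)$. In particular $\ln k=O(\ln r)$, and (A.1) forces $r>\lambda(k)$.

Conversely, if $r>\lambda(k)$, then $z<e^{-a}$, and (A.1) and (A.3) give $z=o(h_\lambda(s_1))$. Thus part 2 succeeds exactly when $r>\lambda(k)$, and in that case

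$$\ln x=-\lambda(k)^M+O(\ln k).\tag{A.4}$$

*Case 1: $k'=k$.* Then $s_2=s_1$ and $z'=z-h_\mu(s_1)$. By (A.1) and (A.3), $z'$ is positive exactly when $r<\mu(k)$. In that case $z'=z(1-o(1))$, so $r'=r+O(r^{1-M})$. This proves (a) and gives the first alternative in (b).

*Case 2: $k'>k$.* Then $s_2\ge a+2$, so $q_\lambda(s_2)-q_\lambda(a)\ge cs_2^2$ for a constant $c>0$. By (A.2) and (A.4), $h_\lambda(s_2)<x$. Hence $z'<0$, and there is no output.

*Case 3: $k'<k$.* Then $\lambda(k)^M-\lambda(k')^M\ge ck^2$, so (A.4) gives $\ln x\le-\lambda(k')^M-k'$. It follows that $|s_2-a'|\le2e^{-a'}$, so (A.3) applies at $s_2$ with $k'$ in place of $k$. Both $x$ and $h_\mu(s_2)$ are therefore $o(h_\lambda(s_2))$. Consequently $r'^M=\lambda(k')^M+O(\ln k')$, which gives the second alternative in (b). □

**Proof of Lemma 3.3:** Let $I=\phi_l^+(\rho)\in\mathbb Z$, and let $k$ be the integer nearest to $\phi_i^\pm(\rho)$. Consider the integer polynomials

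$$U(X)=p_lX^{\delta_l}\big(\phi_l^+(X)-I\big),\qquad V(X)=p_iX^{\delta_i}\big(\phi_i^\pm(X)-k\big).$$

We have $V\equiv\pm1\pmod{p_i}$, while the leading coefficient $p_lc_l$ of $U$ is prime to $p_i$. Their resultant is thus nonzero modulo $p_i$, and so has absolute value at least $1$.

The coefficients of $U$ and $V$, and therefore the roots of $U$, are bounded by a fixed power of $\rho$. The resultant is $(p_lc_l)^{\deg V}$ times the product of the values of $V$ at the roots of $U$, and $\rho$ is one of those roots. Hence $|V(\rho)|$ is at least a fixed negative power of $\rho$. The same then holds for the distance from $\phi_i^\pm(\rho)$ to $\mathbb Z$. Since the derivative of $\phi_i^\pm$ grows polynomially, the lemma follows. □

**Proof of Lemma 3.4:** For each $i\le l$ there is $I_i\in Z_i$ with

$$|c_i\rho^{d_i}-I_i|\le p_i^{-1}\rho^{-\delta_i},\tag{A.5}$$

and we may take $I_l=\phi_l^+(\rho)$. Put $w=I_0$ and $\rho=w(1+u)$. Then $u=O(w^{2-d_1})$, so $u^2=o(w^{-d_{m+1}})$.

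Let $\xi_0=0$, and let $\xi_i=I_iw^{-d_i}-c_i$ for $i\ge1$. For $i\ge1$ we have $c_i(1+u)^{d_i}=c_i+\Delta u+O(u^2)$. Since $p_i>2\Delta$, inequality (A.5) gives

$$|\Delta u-\xi_i|\le\tfrac12w^{2-d_{i+1}}\qquad(0\le i\le l).$$

Thus $v_i=w^{d_i}(\xi_i-\xi_{i-1})$ is an integer of absolute value at most $w^2$, and $\xi_l=\xi$. Dividing the equation $\phi_l^+(\rho)=I_l$ by $w^{d_l}$ yields (3.2).

For the converse, (3.2) says that $\phi_m^+(\rho)=w^{d_m}(c_m+\xi)$, which is an integer. It also gives $\Delta u=\xi+O(\eta+\xi^2)$. Since $|v_i|\le w$, we obtain $\rho=w+O(w^{-\delta_0-1})$. For $1\le i<m$ we obtain

$$c_i\rho^{d_i}=c_iw^{d_i}+\sum_{k\le i}v_kw^{d_i-d_k}+O(w^{-\delta_i-1}).$$

So all the tests are passed when $w$ is large. □

**Proof of Lemma 3.5:** Put $v_{l+1}=w^2$ and $y_i=v_iw^{-d_i}$ for $i\le l+1$, so that $\eta=y_{l+1}$. By the implicit function theorem, for each positive integer $s$,

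$$(1+u)^s=\sum_\omega a_{l,s,\omega}\,y^\omega.$$

This series converges near $y=0$. Its coefficients are rational and do not depend on $\kappa$. We regard $\omega$ as an element of $\mathbb N^{m+1}$ supported on the first $l+1$ indices, and we call $\langle\omega,d\rangle=\sum_i\omega_id_i$ its *weight*. All weights are multiples of $b$.

Let $F_{\nu,t}v^\nu w^t$ be a term of $F$, where $\nu\in\mathbb N^m$ and $|\nu|+t\le g$. Set

$$\hat\nu=(\nu,1),\qquad s=s(\nu,t)=\langle\hat\nu,d\rangle-b+t+1.$$

The weight of $\hat\nu$ is less than $(g+2)bB^{m+2}$. So any $\omega$ of at most this weight has $|\omega|\le g+1<B$. Its entries are then base-$B$ digits of $\langle\omega,d\rangle/b$. In particular, only $\hat\nu$ has the weight of $\hat\nu$.

Now expand

$$\rho^s=\sum_\omega a_{l,s,\omega}\,v^\omega w^{s-\langle\omega,d\rangle}$$

and distinguish three kinds of terms.

- Terms of smaller weight than $\hat\nu$ are finitely many, and each contains a positive power of $w$.
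- The term $\omega=\hat\nu$ occurs only when $l=m$. It equals $a_{m,s,\hat\nu}\,v^\nu w^t\,w^{3-b}$.
- The remaining terms sum to $O(w^{3g+5-2b})$. For those with $|\omega|\le g+1$, this follows from $|v_i|\le w^2$. Those with $|\omega|\ge g+2$ contribute $O(w^{s+(g+2)(2-d_1)})$, and $\langle\hat\nu,d\rangle\le(g+2)d_1-b$.

We check that $a_{m,s,\hat\nu}\ne0$. Differentiating (3.2) with respect to $\eta$ at $\eta=0$ shows that the coefficient of $\eta$ in $(1+u)^s$ is

$$-\frac{s}{\Delta p_m}\Big(1+\frac{y_1+\dots+y_m}{c_m}\Big)^{(s-d_m-\delta_m)/d_m}.$$

We have $s-d_m-\delta_m\equiv t+3\not\equiv0\pmod b$, while $b$ divides $d_m$. So the exponent is not an integer, and every monomial $y^\nu$ has a nonzero coefficient.

Define

$$P(r)=r^{-1}-\sum_{\nu,t}\frac{F_{\nu,t}}{a_{m,s(\nu,t),\hat\nu}}\;r^{s(\nu,t)}.$$

The exponents $s(\nu,t)$ are distinct and positive, so $|P|\to\infty$. Let $\kappa$ be a multiple of $2(b-5)$ and of the denominators of the coefficients of all terms of the first kind in $P(\rho)$, for all $l\le m$. Since $\kappa$ divides $w$, these terms are integers. The terms of the second kind sum to $-Gw^{3-b}$. Finally, $\rho^{-1}=w^{-1}+O(w^{1-d_1})$ and $d_1\ge2b$. This proves (3.3). □

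**Proof of Lemma 4.1:** We construct a free run alongside the approximate run. Before a nonaffine instruction, let the two registers be $r$ and $\hat r$ respectively. Put

$$\theta=e^\tau|r-\hat r|+|\varrho^*|.$$

We claim that if $\theta\le\frac12$, then the free run can be continued so that the new registers differ by at most $4\theta$.

For (E$_\pm$), we have $|t-r|\le|r-\hat r|+|\varrho|\le\frac12$. Hence $|e^t-e^r|\le2e^t|t-r|\le2\theta$.

For (L$_\pm$), we have $|re^{-t}-1|\le\theta$. Hence $r>0$ and $|\ln r-t|\le2\theta$.

For (S), write $\tau=k\pi/2+\varphi$ with $k\in\mathbb N$ and $|\varphi|\le\pi/4$, and use this $k$ in the free run. On this range, $|\cos2\varphi-e^{-\varphi}|\le4|\sin2\varphi|$. The new registers therefore differ by at most $4|\varrho|+e^{\tau+\pi/4}|r-\hat r|\le4\theta$.

The affine instructions multiply the difference by fixed constants. By induction, for small $\epsilon$ the difference after the $k$-th nonaffine instruction is at most $C^k\epsilon\exp(-\sum_{i>k}\tau_i)$, where $C$ depends only on the program. For $\epsilon$ small enough, the condition $\theta\le\frac12$ holds throughout and the final difference is at most $\frac1{16}$. By Lemma 2.1, the free run is a run. □
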